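# Short-Range Correlation Changes the Minimax Exponent of Specification Testing with Elliptic Spatial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a β-Hölder regression function observed on a regular grid of $[0,1]^N$, with errors $W_iX_i$ of known law. Here $X$ is a stationary Gaussian field with exponentially decaying correlations and positive spectral density. The $W_i>0$ are i.i.d. and independent of $X$, with density of order $w^{a-1}$ at zero ($a>1$) and a Weibull-type or bounded upper tail. We determine the minimax exponent of $L_2$ separation when $\beta\ge N/2$ or $a=2$, and that of sup-norm separation for every β. The correlation enters through one constant, which is a power of the kriging variance for Markov fields with positive coefficients. With Laplace marginals, a Matérn field $X$ and $\beta\ge N/2$, the $L_2$ exponent equals the classical $2\beta/(4\beta+N)$ for small range and tends to the parametric value $1/2$ as the range grows.

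**Résumé.** Pour une classe d'erreurs spatiales elliptiques de loi connue, nous déterminons l'exposant minimax du test de spécification en norme uniforme, et en norme $L_2$ lorsque $\beta\ge N/2$ ou $a=2$. Cet exposant peut dépendre de la force de la corrélation, bien que celle-ci décroisse exponentiellement.

*AMS Subject Classification:* 62G10, 62M30, 62C20.
*Keywords:* minimax testing, Gaussian scale mixture, kriging variance.

## 1. Introduction

Images and gridded environmental data are commonly described by the model

$$Y_i=r(i/n)+\epsilon_i,\qquad i\in\mathcal I_n=\{1,\dots,n\}^N,\tag{1.1}$$

with $\hat n=n^N$ observations and correlated errors. Given $r_0$, one tests

$$H_0:r=r_0\quad\text{against}\quad H_1(\psi):r\text{ is β-Hölder and }\|r-r_0\|_2\ge\psi.\tag{1.2}$$

For independent regular errors and $\beta>N/4$, the smallest detectable ψ has order $\hat n^{-2\beta/(4\beta+N)}$ [11, 5, 7]. Bouka [2] states the same rate for mixing errors with Matérn correlation. The lower bound there assumes Gaussian errors, and [2, Remark 1] suggests extending it to the *elliptic* fields

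$$\epsilon_i=W_iX_i,\tag{1.3}$$

where $X$ is Gaussian and the $W_i$ are positive and independent of $X$. We study this model with i.i.d. $W_i$.

Long memory is known to change nonparametric exponents [8]. Short-range correlation is expected to change only constants, as it does in Gaussian detection problems [4, 9]. We show that this expectation fails for (1.3), and we compute the exponent. For example, take $N=1$, Lipschitz alternatives, Laplace marginals and $\operatorname{Corr}(X_0,X_h)=\rho^{|h|}$. The exponent is the classical $2/5$ when $\rho^2\le4/5$. Beyond that point it increases strictly, with limit $1/2$. The marginal law is the same for all ρ.

The reason is as follows. An error close to zero has two explanations: $W_i$ is small, or $X_i$ is small. If the neighbouring errors are large and positive, the second explanation becomes very unlikely, and under the first the error is almost certainly positive. At such rare sites the conditional law of the error has a nearly sharp boundary at zero, and a small negative signal pushes the residual across it.

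The closest earlier results concern independent data. Sufficiently regular densities give a model equivalent to the Gaussian one [6], whereas singular densities give faster rates [10, 13]. Reiß and Wahl [14] found the testing exponent $(\beta+1/4)/(\beta+1)$ in a Poisson boundary model. In (1.3) the marginal density is continuous and positive, and the boundary is created by the dependence. Its frequency and sharpness are governed by correlation-dependent Gaussian tail exponents, of the kind used in [12].

Section 2 defines the exponents and Section 3 constructs the test. The assumptions and results are in Section 4, followed by remarks in Section 5 and proofs in Section 6.

## 2. Notation and Minimax Principle

Let $\Sigma(\beta,L)$ be the ball of radius $L$ for the usual β-Hölder norm on $[0,1]^N$, which involves derivatives up to order $\lceil\beta\rceil-1$. We assume that $r_0$ has norm less than $L$. For $\star\in\{2,\infty\}$ put

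$$\mathcal R_n^\star(\psi)=\inf_\Delta\Big[\mathbb P_{r_0}(\Delta=1)+\sup_{r\in\Sigma(\beta,L),\ \|r-r_0\|_\star\ge\psi}\mathbb P_r(\Delta=0)\Big],$$

the infimum being over all tests. We call θ the *minimax exponent* if $\mathcal R_n^\star(\hat n^{-\theta+\zeta})\to0$ and $\mathcal R_n^\star(\hat n^{-\theta-\zeta})\to1$ for every small $\zeta>0$.

The field $X$ has unit variance and correlation function γ. Its covariance matrix on a set $V$ is $\Gamma_V$, and its kriging variance is $\kappa=\operatorname{Var}(X_0\mid X_j,\ j\neq0)$. The density of $W_i$ will be comparable to $w^{a-1}e^{-\Psi(w)}$, where $\Psi(w)=w^\tau$ and $\tau\in(0,\infty]$. For $\tau=\infty$ this means $\Psi=0$ on $(0,1]$ and $\Psi=\infty$ beyond, and $\tau/(\tau+2)$ is read as 1.

For finite nonempty $V\subset\mathbb Z^N\setminus\{0\}$, $y\in(\mathbb R\setminus\{0\})^V$ and $x\in\mathbb R^{V\cup\{0\}}$, let

$$J(x,y)=\tfrac12x^T\Gamma_{V\cup\{0\}}^{-1}x+\sum_{j\in V}\Psi(y_j/x_j),$$

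with $J=\infty$ unless all $x_jy_j>0$. This function is convex in $x$. Define

$$I(y)=\inf_xJ(x,y),\qquad I_0(y)=\inf_{x:\,x_0=0}J(x,y),\qquad \kappa_*=\inf_{V,y}\frac{I(y)}{I_0(y)}.$$

Rescaling $x$ shows that $I$ and $I_0$ are positively homogeneous of degree $2\tau/(\tau+2)$. Put

$$\nu=\frac N{2\beta},\qquad q=\frac1{1-\min(\kappa_*,1/2)},\qquad 2s=1+(a-1)q.$$

Let $\theta_0$ be the minimum of $u+z/2$ over the pairs $(u,z)$ with $z\ge0$ and

$$qz+2su\ge1,\qquad z+(2+\nu)u\ge1,\qquad 2(\nu+\min(s,1))u\ge1.\tag{2.1}$$

A pair represents bumps of height $\hat n^{-u}$ covering a fraction $\hat n^{-z}$ of the cube. Our exponents are

$$\theta_2=\min\Big(\theta_0,\frac\beta N\Big),\qquad\theta_\infty=\frac{\beta}{2\beta\min(s,1)+N}.$$

Eliminating $z$ gives $2\theta_0=\min_{u\ge\theta_\infty}\max\{2u,\ 1-\nu u,\ (1+2(q-s)u)/q\}$. Comparing the intersections of these three lines yields

$$2\theta_0=\begin{cases}\max\Big\{\dfrac2{2+\nu},\ \dfrac1s\Big\},&s\ge q,\\[3mm] \max\Big\{\dfrac2{2+\nu},\ \dfrac{2(q-s)+\nu}{2(q-s)+q\nu},\ \dfrac1q\Big(1+\dfrac{q-s}{\nu+\min(s,1)}\Big)\Big\},&s<q.\end{cases}\tag{2.2}$$

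Distances between sites are taken in the maximum norm, and $d=\lceil2\log^2n\rceil$. A quantity is *negligible* if it is $O(\hat n^{-k})$ for every $k$. We write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

## 3. The Optimal Test Procedure

Fix a small $\zeta>0$ and let $\zeta'=\zeta/5$. Put $Z_i=Y_i-r_0(i/n)$ and $\mathcal S=d\mathbb Z^N\cap[d,n-d]^N$. The constants $c_1,C_1$ are those of Lemma 6.2.

We first define a test $\Delta(D,t,p)$ for a signal of size $t$ on a fraction $p$ of a set $D\subset\mathcal S$. It accepts automatically unless

$$|D|\,p^qt^{2s}\ge\hat n^{\zeta'}.\tag{3.1}$$

*Case $\kappa_*<1/2$.* Choose $V$ and $y^\circ$ with $\kappa':=I(y^\circ)/I_0(y^\circ)\le\kappa_*+\zeta'/20<1$. After replacing $y^\circ$ by $-y^\circ$ if necessary, some $x$ with $x_0>0$ has $J(x,y^\circ)<I_0(y^\circ)$. Convexity then gives

$$\inf_{x_0\le0}J(x,y^\circ)=I_0(y^\circ).\tag{3.2}$$

Put $\omega=(\hat n^{-\zeta'/4}pt^{a-1})^q$, and let $y$ be the positive multiple of $y^\circ$ with $I_0(y)=\log(1/\omega)$. Flag the site $i$ if

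$$-2C_1t\le Z_i\le0\quad\text{and}\quad Z_{i+j}/y_j\ge1\ \text{ for all }j\in V,\tag{3.3}$$

or if $-Z$ satisfies (3.3). Reject when at least $\hat n^{\zeta'/10}|D|t\omega$ sites of $D$ are flagged.

*Case $\kappa_*\ge1/2$.* Fix a nonzero smooth $\chi\ge0$ supported in $[1/2,1]$, and put $G_t(y)=\int\chi(\xi)\cos(\xi y/(C_1t))\,d\xi$. Reject when

$$\sum_{i\in D}\big(\mathbb EG_t(\epsilon_0)-G_t(Z_i)\big)\ge|D|pt^a/\log n.$$

Now let $m$ and $1/p$ range over the powers of two for which $t=c_1m^{-\beta}$ satisfies $pt^2\ge\hat n^{-2\theta_2+\zeta}$. There are $O(\log^2n)$ such pairs. Divide $[0,1]^N$ into $m^N$ equal cells. Let $\mathcal J_k$ be the set of sites of $\mathcal S$ in cell $k$, and put $S_k=\sum_{i\in\mathcal J_k}Z_i$ and $\ell_m=|\mathcal S|/m^N$. The test $\overline\Delta_n$ rejects if, for some pair, one of the following occurs:

- **(T1)** $\Delta(\mathcal S,t,p)$ rejects, or $\Delta(\mathcal J_k,t,1)$ rejects for some $k$;
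- **(T2)** $\sum_k(S_k^2-|\mathcal J_k|\,\mathbb EW_0^2)>\hat n^{\zeta'}m^{N/2}\ell_m$;
- **(T3)** $\max_kS_k^2>\hat n^{\zeta'}\ell_m$.

## 4. Assumptions and Main Results

### 4.1. Assumptions

The errors have the form (1.3). Their law is known and does not depend on $n$.

**Assumption 1.** $X$ is a centred stationary Gaussian field on $\mathbb Z^N$ with unit variance. It satisfies $|\gamma(h)|\le Ce^{-c|h|}$ and has a strictly positive spectral density.

**Assumption 2.** The $W_i$ are i.i.d. and independent of $X$. For some $a>1$ and $\tau\in(0,\infty]$, their density $g$ satisfies

$$cw^{a-1}e^{-\Psi(w)}\le g(w)\le Cw^{a-1}e^{-\Psi(w)},\qquad w>0.$$

**Remark 1.** Assumption 1 holds for every Matérn correlation. Assumption 2 covers symmetric variance-gamma marginals with bounded density ($\tau=2$). In particular, $g(w)=2we^{-w^2}$ gives Laplace marginals, with $a=\tau=2$. Unlike [2], we assume neither bounded errors nor zero correlation between cells.

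### 4.2. Results

The first theorem gives the upper bounds.

**Theorem 4.1.** *Under Assumptions 1 and 2, for all $N\ge1$ and $\beta>0$, the level of $\overline\Delta_n$ tends to 0. Its power tends to 1 uniformly over the $r\in\Sigma(\beta,L)$ such that $\|r-r_0\|_2\ge\hat n^{-\theta_2+\zeta}$ or $\|r-r_0\|_\infty\ge\hat n^{-\theta_\infty+\zeta}$.*

The second shows that these exponents cannot be improved.

**Theorem 4.2.** *Under Assumptions 1 and 2, $\theta_\infty$ is the minimax exponent in the sup-norm. If also $\beta\ge N/2$ or $a=2$, then $\theta_2$ is the minimax exponent in $L_2$.*

The third relates $\kappa_*$ to kriging. For finite $V\not\ni0$, write $\mathbb E(X_0\mid X_V)=\sum_{j\in V}c_j^VX_j$ and $\kappa_V=\operatorname{Var}(X_0\mid X_V)$.

**Theorem 4.3.** *Under Assumption 1, $\kappa_*\ge\kappa^{\tau/(\tau+2)}>0$. If $c_j^V\gamma(j)>0$ for all $j\in V$, then $\kappa_*\le\kappa_V^{\tau/(\tau+2)}$. In particular:*

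1. *$\kappa_*\le(1-\gamma(j)^2)^{\tau/(\tau+2)}$ for every $j\ne0$;*
2. *$\kappa_*=\kappa^{\tau/(\tau+2)}$ if $\mathbb E(X_0\mid X_j,\ j\ne0)$ is a finite linear combination with positive coefficients.*

**Corollary 4.4.** *Suppose that Assumptions 1 and 2 hold and $\beta\ge N/2$. The $L_2$ minimax exponent equals $2\beta/(4\beta+N)$ if and only if*

$$a-1\ge\Big(1+\frac N{2\beta}\Big)\max\Big(\frac12,\,1-\kappa_*\Big).$$

*For $a=2$, and so for Laplace marginals, it equals*

$$\theta_2=\begin{cases}\dfrac{2\beta}{4\beta+N},&\kappa_*\ge\dfrac N{2\beta+N},\\[3mm] \dfrac12-\dfrac{N\kappa_*}{2N+4\beta\kappa_*},&\dfrac N{2\beta+2N}\le\kappa_*\le\dfrac N{2\beta+N},\\[3mm] \dfrac12-\dfrac{(\beta+N)\kappa_*}{4\beta+2N},&\kappa_*\le\dfrac N{2\beta+2N}.\end{cases}$$

For a Matérn family, Theorem 4.3 shows that $\kappa_*$ tends to 1 as the range tends to 0, and to 0 as the range tends to infinity. In the example of the introduction, $\kappa_*=\sqrt{(1-\rho^2)/(1+\rho^2)}$.

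## 5. Concluding Remarks

Corollary 4.4 says exactly when the extension suggested in [2] preserves the exponent, for i.i.d. scales satisfying Assumption 2 and $\beta\ge N/2$. If $\kappa_*\ge1/2$, the exponents are those of independent errors with the same marginal law. Below $1/2$ the correlation can improve them. For Laplace marginals and any $\beta\ge N/2$, it does so once the Matérn range is large enough.

The rates are determined up to factors $\hat n^{o(1)}$ only. When $\beta<N/2$ and $a\ne2$, the $L_2$ upper bound holds, but we do not claim that it is sharp. Unknown error laws and $a\le1$ are not treated.

The lower bound uses Ingster's random bumps [11], made sparse as in [14], and a Hellinger analysis of sparse mixtures as in [3]. The difficulty is that ε need not be Markov even when $X$ is. We shift one sublattice at a time, in the spirit of Besag's coding sets [1]. We control the influence of distant sites by exchanging parts of two copies of the field, a device familiar from the theory of Gibbs measures [15].

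## 6. Proofs of Main Results

### 6.1. Preliminary Lemmas

Throughout, $n$ is large, $c$ and $C$ are positive constants, and $\mathcal L$ denotes a factor of the form $C(\log n)^C$.

By Assumption 1, the covariance operator of $X$ and its inverse $Q$ are bounded on $\ell^2$. The entries of $Q$ decay exponentially, because the reciprocal of the spectral density is analytic. Given $X$ off a finite set $B$, the vector $X_B$ has precision matrix $Q_{BB}$. Since $\mathbb EW_0^{-1}<\infty$, any $k$ errors have a joint density bounded by $C^k$.

**Lemma 6.1.** *Let $B_1,B_2,\ldots\subset\mathcal I_n$ be at mutual distances at least $\log^2n$. The joint law of the vectors $(X_j,W_j)_{j\in B_l}$ is within negligible total variation of the product of its marginals. The same holds conditionally on all $(X_j,W_j)$ with $j\notin\bigcup B_l$.*

*Proof.* The covariance matrix, respectively the conditional precision matrix, has spectrum in $[c,C]$. It differs from its block-diagonal part by a negligible amount in Hilbert–Schmidt norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality show that the law is negligibly far from a product law. There are at most $\hat n$ factors, so it is also negligibly far from the product of its own marginals. □

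Put $h=r-r_0$. Call a dyadic cell of side $1/m$ *active* if $t\le|h|\le C_1t$ on it, where $t=c_1m^{-\beta}$. On an active cell $h$ has constant sign.

**Lemma 6.2.** *There are $c_1>0$ and $C_1\ge2$, depending only on $\beta,L,N$, with the following properties. If $h\neq0$, some active cell has $C_1t\ge\|h\|_\infty$. If $\|h\|_2\ge n^{-\beta}$, then for some $m$ the fraction $p$ of active cells satisfies $pt^2\ge c\|h\|_2^2/\log n$.*

*Proof.* On a cube $K$ of side ρ, the function $h$ is within $C\rho^\beta$ of a Taylor polynomial $P$, and $\sup_K|\nabla P|\le C\rho^{-1}\sup_K|P|$. Hence there are $C_0>2L$ and $j_0$ such that, whenever $\sup_K|h|\ge C_0\rho^\beta$, we have $|h|\ge\frac12\sup_K|h|$ on a dyadic subcube of side $2^{-j_0}\rho$.

The maximal dyadic cubes with $\sup_K|h|\ge C_0\rho^\beta$ cover $\{h\ne0\}$. By maximality, $|h|\le C_0(2\rho)^\beta$ on each. So each contains an active cell, with $t=C_0\rho^\beta/2$ and $C_1=2^{\beta+1}$. This proves the first claim. Cubes with $C_0(2\rho)^\beta\le\|h\|_2/2$ carry at most a quarter of $\|h\|_2^2$, and only $O(\log n)$ other sizes exist. This proves the second. □

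**Lemma 6.3.** *Under (3.1), $\Delta(D,t,p)$ has negligible level. Its type II error is negligible whenever $t\le|h(i/n)|\le C_1t$ for at least $p|D|/2$ sites of $D$.*

*Proof.* By Lemma 6.1 we may treat the summands of the statistic as independent.

Suppose first that $\kappa_*<1/2$. By (3.1), $|D|t\omega\ge\hat n^{\zeta'/2}$, so $\hat n^{-1}\le\omega\le C\hat n^{-\zeta'/4}$. Fix a small $\eta>0$. Under $H_0$, (3.3) requires $X_i\in[-2C_1t/W_i,0]$ and $W_{i+j}\ge y_j/X_{i+j}>0$. We have $\mathbb P(W_0\ge w)\le C_\eta e^{-(1-\eta)\Psi(w)}$. Using (3.2) and $\mathbb EW_0^{-1}<\infty$, the probability of (3.3) is at most $C_\eta te^{-(1-\eta)I_0(y)}$. So a site is flagged with probability at most $\hat n^{o(1)}t\omega$.

Now let $h(i/n)\in[-C_1t,-t]$; the other sign is symmetric. Take $x$ with $J(x,y)\le I(y)+1$, so that $|x|=O(\sqrt{\log n})$. Then (3.3) holds as soon as $W_i\le t/\log n$, $|X_i|\le\log n$, and

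$$W_{i+j}\ge(1-\eta)\max(1,y_j/x_j),\qquad \operatorname{sgn}(y_j)X_{i+j}\ge\frac{|x_j|+2L}{1-\eta}\qquad(j\in V).$$

Integrate the Gaussian density over a unit cube at bounded distance from $x/(1-\eta)$. This event has probability at least $c_\eta(t/\log n)^ae^{-(1+C\eta)I(y)}$. Since $e^{-I(y)}=\omega^{\kappa'}$ and $\kappa_*=1-1/q$, the expected number of flags is at least

$$\hat n^{-o(1)}|D|pt^a\omega^{\kappa'}\ge\hat n^{\zeta'/5-o(1)}|D|t\omega.$$

Chernoff's bounds give both claims.

Suppose next that $\kappa_*\ge1/2$, so that $q=2$ and $2s=2a-1$. The characteristic function of $\epsilon_0$ is $\varphi(\xi)=\mathbb Ee^{-\xi^2W_0^2/2}\ge c\min(1,|\xi|^{-a})$. For real $v$,

$$\mathbb EG_t(\epsilon_0)-\mathbb EG_t(\epsilon_0+v)=\int\chi(\xi)\,\varphi\Big(\frac\xi{C_1t}\Big)\Big(1-\cos\frac{\xi v}{C_1t}\Big)d\xi.$$

This is always nonnegative, and it is at least $ct^a$ when $t\le|v|\le C_1t$. Also $|G_t|\le C$ and $\mathbb EG_t(\epsilon_0+v)^2\le Ct$. Bernstein's inequality bounds both errors by $\exp(-c|D|p^2t^{2a-1}/\log^2n)$. □

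The remaining lemmas serve the lower bound.

**Lemma 6.4.** *Let $V\not\ni0$ be finite, and let $b$ be the value at 0 of the conditional density of $X_0$ given $\epsilon_V$. Then $\mathbb Eb^{-\lambda}<\infty$ for $0<\lambda<\min\{q-1,1/(a-1)\}$.*

*Proof.* Let $F$ be the density of $\epsilon_V$, and $F_0$ its density given $X_0=0$. By Bayes' formula, $\mathbb Eb^{-\lambda}=C\int F^{1+\lambda}F_0^{-\lambda}$. Writing $F$ as an integral over $W_V$ gives, for small $\eta>0$,

$$F(y)\le Ce^{-(1-\eta)I(y)}\Big(\int_0^\infty w^{a-2}e^{-\eta\Psi(w)}dw\Big)^{|V|}.$$

Write $F_0$ as the integral of $\prod_j g(y_j/x_j)/|x_j|$ against the conditional law of $X_V$. Take $x^*$ with $x_0^*=0$ and $J(x^*,y)\le I_0(y)+1$, and restrict to $\operatorname{sgn}(y_j)x_j\in[|x_j^*|+1,|x_j^*|+2]$. As Ψ is nondecreasing,

$$F_0(y)\ge c_\eta e^{-(1+\eta)I_0(y)}\prod_j|y_j|^{a-1}.$$

We have $I_0\le I/\kappa_*$ and $\lambda/(1+\lambda)<\kappa_*$. For small η the integrand is therefore at most $Ce^{-cI(y)}\prod_j|y_j|^{-(a-1)\lambda}$. This is integrable, because $(a-1)\lambda<1$ and $I(y)\ge c|y|^{2\tau/(\tau+2)}$. □

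Call $(\alpha,\lambda)$ *admissible* if λ is as in Lemma 6.4, $\alpha\in(1,a]$ is not an integer, and

$$2\bar s:=\alpha+(\alpha-1)\lambda\le3.$$

Fix such a pair. Note that $\lambda<1$ and $g(w)\le Cw^{\alpha-1}$. Fix also $A\ge10$ and a small $\eta>0$. Let $\hat n^{-2}\le\delta\le\hat n^{-2\eta}$ and $\sigma=\hat n^\eta\delta$.

Let $\Lambda_i$ be the ball of radius $R$ around $i$. Let $b_i(y)$ be the conditional density at 0 of $X_i$ given $\epsilon_j=y_j$, $j\in\Lambda_i\setminus\{i\}$, and write $b_i=b_i(\epsilon)$. A σ-field is *peripheral* at $i$ if it is generated by these $\epsilon_j$ and by some of the pairs $(X_j,W_j)$, $j\notin\Lambda_i$. The next lemma says that distant information cannot lower $b_i$ by much.

**Lemma 6.5.** *There is $R=R(A,\eta)$ with the following property. For every peripheral $\mathcal G$, with probability $1-O(\hat n^{-A})$, the conditional density π of $X_i$ given $\mathcal G$ satisfies $\pi(0)\ge\hat n^{-\eta}b_i$ and*

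$$e^{-C(x^2+\log n)}\le\pi(x)\le C\min(1,\hat n^Ae^{-cx^2}),\qquad|\pi^{(k)}(x)|\le C(|x|+\log n)^k\pi(x),\quad k=1,2.\tag{6.1}$$

*Proof.* Take $i=0$ and put $G=\mathbb E(X_0\mid X_j,\ j\ne0)$. Then $\pi(x)=\mathbb E[\phi_\kappa(x-G)\mid\mathcal G]$, where $\phi_\kappa$ is the $\mathcal N(0,\kappa)$ density. With probability $1-O(\hat n^{-A})$ we have $\mathbb E[e^{G^2/4}\mid\mathcal G]\le\hat n^A$, which gives the bounds on π. By Jensen's inequality, the mean of $(x-G)^2/(2\kappa)$ under the weight $\phi_\kappa(x-G)/\pi(x)$ is at most $\log(C/\pi(x))$. This gives the derivative bounds.

The constants in (6.1) do not depend on $R$. By (6.1), the event $E=\{|X_0|\le1/\log n\}$ has $\mathbb P(E\mid\mathcal G)\asymp\pi(0)/\log n$.

Let $X'$ be a copy of $X$, drawn independently given $(\epsilon_j)_{j\in\Lambda_0\setminus\{0\}}$, and let $E'$ be the corresponding event. Condition on these errors and on everything outside $\Lambda_0$. Exchange $X$ and $X'$ on the ball $B_\rho$ of radius $\rho\le R$. The product of the likelihood factors $g(\epsilon_j/X_j)g(\epsilon_j/X_j')/|X_jX_j'|$ is unchanged. So the conditional density is multiplied by $e^{\Delta_\rho}$, where

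$$\Delta_\rho=\sum_{j\in B_\rho,\ k\notin B_\rho}Q_{jk}(X_j-X_j')(X_k-X_k').$$

Let Ω be the event that $|\Delta_\rho|>\frac\eta2\log\hat n$ for all $\rho=1,\dots,R$. Each exchange maps $E'$ to $E$, so

$$\mathbb P(E'\mid\mathcal G)\le R\,\hat n^{\eta/2}\,\mathbb P(E\mid\mathcal G)+\mathbb P(\Omega\mid\mathcal G).\tag{6.2}$$

At most $|j-k|$ radii separate $j$ from $k$. Hence

$$\frac1R\sum_{\rho=1}^R|\Delta_\rho|\le\sum_je_j(X_j^2+X_j'^2),\qquad 0\le e_j\le C/R,\quad\sum_je_j<\infty.$$

Both $X$ and $X'$ have the stationary Gaussian law, whose covariance operator is bounded. The exponential of $cR$ times the right side is thus integrable, and $\mathbb P(\Omega)\le C_R\hat n^{-c\eta R}$.

Apply (6.1) to the smallest peripheral σ-field. With the required probability,

$$\mathbb P(E'\mid\mathcal G)\asymp b_0/\log n\ge\hat n^{-C_A},$$

where $C_A$ does not depend on $R$. Choose $c\eta R>C_A+A+1$. By Markov's inequality, the last term of (6.2) can then be absorbed outside an event of probability $O(\hat n^{-A})$. This gives $\pi(0)\ge\hat n^{-\eta}b_0$. □

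For a density $f$ and a shift $v$, put $f_v=f(\cdot-v)$ and

$$\mathcal D(f,v)=\int\big(\sqrt{f_v}+\sqrt{f_{-v}}-2\sqrt f\big)^2+\int\big(f_v^{1/4}-f^{1/4}\big)^4.$$

If unshifted auxiliary variables are observed, we use conditional densities and average.

**Lemma 6.6.**

1. *$H^2(f,\frac12(f_v+f_{-v}))+H^4(f,f_v)\le C\mathcal D(f,v)$.*
2. *Discarding information on unshifted variables increases $\mathcal D$ by at most a constant factor. Also $\mathcal D(f,v)\le C\mathcal D(\tilde f,v)+C\|f-\tilde f\|_1$.*
3. *$\mathcal D(f,v_1+\dots+v_K)\le K^3\sum_k\mathcal D(f,v_k)$.*
4. *If $f=\bigotimes f_i$, then $\mathcal D(f,v)\le\sum_i\mathcal D(f_i,v_i)+C(\sum_iH_i^2)^2$, where $H_i=H(f_i,(f_i)_{v_i})$.*

*Proof.* For $x,y\ge0$,

$$0\le\sqrt{(x+y)/2}-(\sqrt x+\sqrt y)/2\le(x^{1/4}-y^{1/4})^2.$$

So $\mathcal D$ is comparable to $H^2(f,\frac12(f_v+f_{-v}))+\int(f_v^{1/4}-f^{1/4})^4$. With the Cauchy–Schwarz inequality this gives (1).

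Both terms obey the data-processing inequality, since $(x^{1/4}-1)^4$ is convex. Together with $|x^{1/k}-y^{1/k}|^k\le|x-y|$, this gives (2).

For (3), apply Minkowski's inequality to the second integral in $\mathcal D$. For the first, use Plancherel's theorem and $\sin^4(\sum\xi_k)\le K^3\sum\sin^4\xi_k$.

Finally, expanding the powers writes $\mathcal D$ as a fixed linear combination of quantities $1-\int f^{1-k/4}f_w^{k/4}$, with $k\in\{1,2,3\}$ and $w\in\{v,2v\}$. Each lies in $[0,CH^2(f,f_v)]$, and the integrals are multiplicative over products. Then (4) follows from $|1-\prod(1-x_i)-\sum x_i|\le(\sum x_i)^2$ for $x_i\in[0,1]$. □

Call $i$ *critical at* $y$ if $|y_i|\le\sigma$ and $b_i(y)<\hat n^{2\eta}\sigma^{\alpha-1}$. Put

$$U_i(y)=1+\frac{\sigma^{\alpha-1}}{b_i(y)},\qquad h_i=\hat n^{2\eta}\delta^{2\min(\bar s,1)}b_i^{-\lambda},\qquad\Xi=(\log n)^{2+2/\tau}.$$

The probability that $|\epsilon_i|>\Xi/2$ is negligible.

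**Lemma 6.7.** *Let $f$ be the conditional density of $\epsilon_i$ given a peripheral σ-field. With probability $1-O(\hat n^{-A})$, the following hold for all $|t|\le\delta$ and $|x|\le\Xi$.*

1. *$f(x)\le\mathcal L(\pi(0)+|x|^{\alpha-1})$.*
2. *$\mathcal D(f,t)\le\hat n^{2\eta}\delta^{2\bar s}b_i^{-\lambda}$ and $H^2(f,f_t)\le h_i$.*
3. *$|\log(f(x)/f(x+t))|\le\hat n^{-\eta/2}$, unless $|x|\le\sigma$ and $b_i<\hat n^{2\eta}\sigma^{\alpha-1}$.*
4. *$f(x)\le\hat n^{2\eta}U_i(\epsilon)f(x+t)$.*

*Proof.* Work on the event of Lemma 6.5, intersected with $\{\int_{|x|>\Xi/2}f\le\hat n^{-A}\}$. Put $B=\pi(0)$. The density $f$ is continuous, and for $x\ne0$ and $k=0,1,2$,

$$f^{(k)}(x)=\int\pi^{(k)}(x/w)\,w^{-k-1}g(w)\,dw.$$

Let $0<|x|\le2\Xi$. The range $w\in[1/2,1]$ shows that $f(x)\ge e^{-C\Xi^2}$, and that $f(x)\ge cB$ if $|x|\le1/\log n$.

By (6.1), the range $w<|x|/(\Xi\log n)$ contributes at most $|x|^{\alpha-1-k}e^{-c\Xi^2\log^2n}$. On the remaining range, $|\pi^{(k)}|\le\mathcal L\pi$ and $1/w\le\mathcal L/|x|$. Hence $|f^{(k)}(x)|\le\mathcal Lf(x)|x|^{-k}$.

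For $w\ge|x|\log n$ we have $\pi(x/w)\le CB$. Splitting the remaining range at that point gives

$$|f^{(k)}(x)|\le\mathcal L(B+|x|^{\alpha-1-k}),$$

which includes (1). With $\vartheta(x)=\min(1,|x|^{\alpha-1}/B)$, these bounds combine to

$$\Big|\frac{f^{(k)}}f\Big|\le\mathcal L\big(1+\vartheta|x|^{-k}\big)\quad(k=1,2),\qquad f\vartheta^2\le\mathcal L|x|^{2\bar s-1}B^{-\lambda}.\tag{6.3}$$

In particular, for $0<\rho\le2\sigma$,

$$\operatorname{osc}_{[-\rho,\rho]}\log f\le\mathcal L(\rho+\rho^{\alpha-1}/B).\tag{6.4}$$

By Taylor's formula and (6.3), the region $2\delta\le|x|\le\Xi$ contributes to $\mathcal D(f,t)$ at most

$$C\delta^4\int_{\delta\le|x|\le2\Xi}\Big(|(f^{1/2})''|^2+|(f^{1/4})'|^4\Big)\le\mathcal L\delta^4\Big(1+B^{-\lambda}\int_\delta^{2\Xi}x^{2\bar s-5}dx\Big)\le\mathcal L\delta^{2\bar s}B^{-\lambda}.$$

It contributes to $H^2(f,f_t)$ at most

$$\mathcal L\delta^2\Big(1+B^{-\lambda}\int_\delta^{2\Xi}x^{2\bar s-3}dx\Big)\le\mathcal L\delta^{2\min(\bar s,1)}B^{-\lambda}.$$

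By (1) and (6.4), the region $|x|\le2\delta$ contributes to either quantity at most

$$\mathcal L\delta(B+\delta^{\alpha-1})(\delta+\vartheta(\delta))^2\le\mathcal L\delta^{2\bar s}B^{-\lambda},$$

where we used $2\bar s\le3$. The region $|x|>\Xi$ contributes $O(\hat n^{-A})$. Since $B\ge\hat n^{-\eta}b_i$, (2) follows.

For $|x|>\sigma$, both (3) and (4) follow from $|f'/f|\le\mathcal L/|x|$. For $|x|\le\sigma$, (3) follows from (6.4), and (4) follows from (1) and $f(x+t)\ge cB$. □

We now pass from one site to a whole bump.

**Proposition 6.8.** *Fix an admissible pair and $\zeta>0$. Let $D\subset\mathcal I_n$ and $1\le|D|\le\ell$. Let $\mathcal F$ consist of pairs $(X_j,W_j)$ with $j\notin D$. Let $v$ be supported at distance at least $d$ from $D^c$, with $|v_i|\le\delta$. Suppose that $\delta\ge\hat n^{-2}$ and*

$$\ell\,\delta^{2\min(\bar s,1)}\le\hat n^{-\zeta}.\tag{6.5}$$

*Let $\mu_v$ be the law of $(\mathcal F,\epsilon_D+v)$, and let $\mu=\mu_0$. Then, uniformly,*

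$$H^2\big(\mu,\tfrac12(\mu_v+\mu_{-v})\big)\le\hat n^{o(1)}(\ell\delta^{2\bar s}+\ell^2\delta^4).\tag{6.6}$$

*If $2\le x\le\hat n$ and $x^\lambda\le\delta^{2\bar s-2\alpha}$, then also*

$$\mu_v\big(d\mu_v/d\mu>x\big)\le\hat n^{o(1)}\ell\delta^{2\bar s}x^{-\lambda}+\hat n^{-2}.\tag{6.7}$$

*Proof.* Put $k_0=\lceil16/\zeta\rceil^2$ and $A=k_0+10$. Take η small, and then $R$ from Lemma 6.5. We prove both bounds with $\hat n^{C\eta}$ in place of $\hat n^{o(1)}$, where $C$ depends on neither η nor $R$. This suffices. We write $v_S$ for the restriction of $v$ to $S$.

*Step 1: separated sites.* Let $S\subset\operatorname{supp}v$ have mutual distances at least $d$. Reveal $(X_j,W_j)$ outside $\bigcup_{i\in S}\Lambda_i$, and reveal $\epsilon_j$ for all $j\notin S$. By Lemma 6.1, up to negligible total variation, the $\epsilon_i$ with $i\in S$ are conditionally independent, and their conditional densities $f_i$ are of the kind treated in Lemma 6.7. The $b_i$, $i\in S$, are also independent up to negligible total variation.

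Apply Lemma 6.6(2) and (4). In $\mathbb E(\sum H_i^2)^2$, bound the diagonal terms by Lemma 6.6(1), and bound the others using $H_i^2\le\min(2,h_i)$ and independence. Lemmas 6.4 and 6.7 give, for the density $F$ of μ,

$$\mathcal D(F,v_S)\le\hat n^{C\eta}\big(\ell\delta^{2\bar s}+(\ell\delta^{2\min(\bar s,1)})^2\big).$$

The support of $v$ is a union of $d^N$ such sets $S$. Lemma 6.6(3) and (1), together with (6.5), now prove (6.6).

*Step 2: three ways to move an event.* Let $\mathcal E$ be a set of values of $(\mathcal F,\epsilon_D)$, and let $\mathcal E+w$ be its translate. We write $\varepsilon_n$ for any term at most $\mathcal L\hat n^{1-A}$. For $S$ as in Step 1, Lemma 6.7(4) gives

$$\mu(\mathcal E)\le\sup_{y\in\mathcal E}\prod_{i\in S}\big(\hat n^{2\eta}U_i(y)\big)\cdot\mu(\mathcal E+v_S)+\varepsilon_n.\tag{6.8}$$

If no site of $S$ is critical at any point of $\mathcal E$, we claim that

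$$\mu(\mathcal E)\le(1+\hat n^{-\eta/3})\,\mu(\mathcal E+v_S)+\varepsilon_n.\tag{6.9}$$

Put $\iota=\hat n^{-\eta/2}$. Let $\xi_i=\log(f_i(\epsilon_i)/f_i(\epsilon_i+v_i))$ when this has modulus at most ι, and let $\xi_i=0$ otherwise. With $z_i=(f_i(\epsilon_i+v_i)/f_i(\epsilon_i))^{1/2}-1$, we have

$$e^{\xi_i/\iota}\le1-2z_i/\iota+Cz_i^2/\iota^2.$$

Conditionally, $\mathbb Ez_i=-H_i^2/2$ and $\mathbb Ez_i^2=H_i^2$. So the conditional mean of $e^{\xi_i/\iota}$ is at most $1+\min(2,Ch_i/\iota^2)$. By (6.5), Lemma 6.4 and Chernoff's bound, $\sum_i\min(2,Ch_i/\iota^2)\le\log^2n$ outside an event of negligible probability. Hence $\sum\xi_i\le2\iota\log^2n$ outside an event of probability $\varepsilon_n$. On $\mathcal E$, outside another such event, Lemma 6.7(3) shows that $\sum\xi_i$ is the full log-ratio of the product densities. This proves (6.9).

Finally, let $w$ be supported on a set $T$ of bounded cardinality, with $|w_j|\le\delta$. If $W_j>\sigma$ on $T$, adding $w$ to ε shifts $X$ by a vector of norm $O(\hat n^{-\eta})$. The Gaussian likelihood ratio of this shift exceeds 2 with negligible probability. So, for $0\le\Phi\le1$,

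$$\mathbb E\big[\Phi(W,\epsilon+w);\ \min\nolimits_TW_j>\sigma\big]\le2\,\mathbb E\Phi(W,\epsilon)+\text{negligible}.\tag{6.10}$$

*Step 3: few sites can become critical.* Call $i\in\operatorname{supp}v$ *suspect at* $y$ if it is critical at $y+w$ for some $w$ with $w_j\in\{0,\pm v_j\}$. Only boundedly many choices of $w$ on $\Lambda_i$ matter. We claim that

$$\mathbb P(i\text{ is suspect at }\epsilon)\le\hat n^{10\eta}\delta^{2\bar s}.\tag{6.11}$$

A suspect site has $|\epsilon_i|\le2\sigma$. The case in which some $j\in\Lambda_i\setminus\{i\}$ has $W_j\le\sigma$ contributes $O(\sigma^{\alpha+1})=O(\sigma^{2\bar s})$. In the other case, (6.10) reduces the problem to bounding $\mathbb P(|\epsilon_i|\le2\sigma,\ b_i<b)$, where $b=\hat n^{2\eta}\sigma^{\alpha-1}$. By Lemmas 6.7(1) and 6.4, this is at most $\mathcal L\sigma b^{1+\lambda}+O(\hat n^{-A})$. This proves (6.11).

If there are more than $k_0$ suspect sites, then either $\sqrt{k_0}$ of them are $d$-separated, or $\sqrt{k_0}$ of them lie in one ball of radius $d$. Use Lemma 6.1 in the first case and the bounded joint density in the second. The probability is at most

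$$(\ell\hat n^{10\eta}\delta^{2\bar s})^{\sqrt{k_0}}+\hat n(\mathcal L\sigma)^{\sqrt{k_0}}+\text{negligible}=O(\hat n^{-3}).$$

*Step 4: proof of (6.7).* The left side of (6.7) is $\mu(\mathcal E)$, where $\mathcal E=\{y:F(y)>xF(y+v)\}$. Let $T(y)$ be the set of sites of $\operatorname{supp}v$ that are critical at $y+v_S$ for some $S\subset D$. Put $\mathcal E_T=\mathcal E\cap\{T(y)=T\}$. By Step 3 we need only consider $|T|\le k_0$. Note that

$$\mu(\mathcal E_T+v)\le\mu(\mathcal E_T)/x.\tag{6.12}$$

Shift the sites outside $T$ one sublattice at a time. With $\mathcal E_T'=\mathcal E_T+v_{T^c}$, the $d^N$ applications of (6.9) give

$$\mu(\mathcal E_T)\le\tfrac32\mu(\mathcal E_T')+\varepsilon_n.\tag{6.13}$$

For $T=\emptyset$, (6.12) and $x\ge2$ now give $\mu(\mathcal E_T)\le\varepsilon_n$. For $T\ne\emptyset$, every site of $T$ is suspect at every point of $\mathcal E_T'$.

Split $T$ into clusters by joining sites at distance less than $d$. Let $S=\{i\in T:W_i\le\sigma\}$. For each cluster $K$ put

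$$M_K=\begin{cases}1,&K\cap S=\emptyset,\\ \min\{x,\ U_i(\epsilon+v_{K\setminus\{i\}})\},&K\cap S=\{i\},\\ x,&|K\cap S|\ge2,\end{cases}$$

and let $x'=x\hat n^{-3k_0\eta}$.

If $\prod_KM_K<x'$, then $S$ is $d$-separated and $\prod_{i\in S}U_i(\epsilon+v_{T\setminus S})<x'$. For each possible value of $S$, move the sites of $T\setminus S$ by (6.10), and then those of $S$ by (6.8). This gives

$$\mathbb P\Big((\mathcal F,\epsilon_D)\in\mathcal E_T',\ \prod_KM_K<x'\Big)\le2^{k_0+1}\hat n^{2k_0\eta}x'\,\mu(\mathcal E_T+v)+\varepsilon_n.$$

By (6.12) the first term is $o(1)\mu(\mathcal E_T)$, so it can be absorbed in (6.13). On the event $\prod_KM_K\ge x'$, use Markov's inequality and Lemma 6.1. We obtain

$$\mu(\mathcal E_T)\le2x'^{-\lambda}\prod_K\mathbb E\big[M_K^\lambda;\ \text{all sites of }K\text{ are suspect at }\epsilon\big]+\varepsilon_n.$$

Each factor is at most

$$C\big(\hat n^{10\eta}\delta^{2\bar s}+\sigma^{\alpha}\sigma^{(\alpha-1)\lambda}\,\mathbb Eb_0^{-\lambda}+\sigma^{2\alpha}x^\lambda\big)\le\hat n^{C\eta}\delta^{2\bar s}.$$

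Here the first term comes from (6.11). The second uses (6.10) and the independence of $W_i$ from the other variables. The third is controlled by the hypothesis on $x$.

At most $\mathcal L\ell^k$ sets $T$ with $|T|\le k_0$ have $k$ clusters. Sum over $1\le k\le k_0$ and use $\ell\delta^{2\bar s}\le1$. The terms $\varepsilon_n$ add up to at most $\mathcal L\hat n^{-9}$. This proves (6.7). □

### 6.2. Proof of Theorem 4.1

By Lemma 6.1, treat the neighbourhoods of the sites of $\mathcal S$ as independent. Since $\theta_2\le\beta/N$, the ratio $n/m$ is at least a positive power of $n$ for every pair used. Hence $|\mathcal J_k|\sim\ell_m=\hat n^{1-o(1)}t^{2\nu}$.

Let $E_m=\sum_k(\mathbb ES_k)^2$. The statistic in (T2) has mean $E_m$ and variance at most $C(m^N\ell_m^2+\ell_mE_m)$. Under $H_0$, each event (T2) therefore has probability $O(\hat n^{-2\zeta'})$. The event (T1) has negligible probability by Lemma 6.3. So does (T3), by Rosenthal's inequality, since $\epsilon_0$ has all moments. The level thus tends to 0.

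Suppose that $\|h\|_2\ge\hat n^{-\theta_2+\zeta}$. By Lemma 6.2, for one of the pairs used, at least a fraction $p$ of the cells is active. Write $t=\hat n^{-u}$ and $p=\hat n^{-z}$. Then $u+z/2\le\theta_0-\zeta/2$, so $(u+\zeta/4,z)$ violates (2.1). All coefficients of $u$ in (2.1) exceed 1. Hence one of

$$\hat np^qt^{2s},\qquad\hat nt^{2\nu+2s},\qquad\hat npt^{2+\nu},\qquad\hat nt^{2\nu+2}$$

is at least $\hat n^{\zeta/4}$.

In the first two cases, (T1) occurs with probability tending to 1 by Lemma 6.3. In the third,

$$E_m\ge cpm^N\ell_m^2t^2\ge\hat n^{\zeta/4-o(1)}m^{N/2}\ell_m,$$

and Chebyshev's inequality gives (T2). In the fourth, an active cell has $(\mathbb ES_k)^2\ge\hat n^{\zeta/4-o(1)}\ell_m$, which gives (T3).

Suppose instead that $\|h\|_\infty\ge\hat n^{-\theta_\infty+\zeta}$. Lemma 6.2 gives an active cell with $t\ge c\hat n^{-\theta_\infty+\zeta}$. Its size is among those used, because $\theta_\infty\le\theta_2$. The second or the fourth case then applies. □

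### 6.3. Proof of Theorem 4.2

It remains to prove the lower bounds.

*Choice of an admissible pair.* If $s\le3/2$, then $(a-1)(q-1)\le1$. Indeed, this is clear for $a\le2$, and otherwise the left side equals $2s-a<1$. We take $\alpha<a$ and $\lambda<q-1$ arbitrarily close to these limits, so that $(1+\lambda,\bar s)$ is arbitrarily close to $(q,s)$.

If $s>3/2$, then $a>2$. The supremum of $a+(a-1)\lambda$ over the λ allowed by Lemma 6.4 is $\min(2s,a+1)>3$. We may therefore choose λ with $\alpha=(3+\lambda)/(1+\lambda)<a$, which gives $\bar s=3/2$.

*The bumps.* Given $\delta>0$, let $m=\lceil\delta^{-1/\beta}\rceil$ and $\ell=\hat n/m^N\asymp\hat n\delta^{2\nu}$. In each use below, $n/m$ is a positive power of $n$ up to constants. In the middle third of each of the $m^N$ cells place a rescaled copy $\phi_k$ of a fixed smooth bump, of height $cm^{-\beta}\le\delta$. For small $c$, all functions $r_0+\sum_k\varsigma_k\phi_k$ with $\varsigma_k\in\{0,\pm1\}$ belong to $\Sigma(\beta,L)$.

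Let $D_k$ be the set of sites in the middle half of cell $k$. Reveal $\mathcal F=(X_j,W_j)_{j\notin\bigcup D_k}$, which can only decrease the risk.

*Sup-norm.* Take $\delta=\hat n^{-u-\zeta}$ with $u=1/(2\nu+2\min(\bar s,1))$, and use a single bump with a random sign. Then (6.5) holds, and (6.6) tends to 0. So the sum of the two errors has lower limit at least 1. Since $u$ is arbitrarily close to $\theta_\infty$, the first claim follows.

*$L_2$-norm.* The perturbation $cn^{-\beta}\sin(2\pi nx_1)$ vanishes on the grid and keeps $r_0$ in $\Sigma(\beta,L)$ for small $c$. This settles the case $\theta_0\ge\beta/N$. Assume then that $\theta_0<\beta/N$, which forces $\nu<2$.

Let $(u,z)$ solve (2.1) with $(1+\lambda,\bar s)$ in place of $(q,s)$. Its value $u+z/2$ is arbitrarily close to $\theta_0$. For $s\le3/2$ this follows from the continuity of (2.2). For $s>3/2$ we have $a\ne2$, hence $\nu\le1$, and both values equal $1/(2+\nu)$.

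At the optimum, either $z=0$ or the first constraint is an equality. Otherwise, decreasing $z$ slightly while keeping $z+(2+\nu)u$ fixed would lower the objective. In both cases the third constraint gives

$$(1+\lambda)z\le2\nu u.\tag{6.14}$$

We also have

$$\lambda z\le(2\alpha-2\bar s)u.\tag{6.15}$$

For $\nu\le1$ this follows from (6.14), because $2\lambda/(1+\lambda)<1<2\alpha-2\bar s$. For $a=2$ and $z>0$, take $2\alpha\ge2+\nu$; then $\lambda z+2\bar su=1-z\le(2+\nu)u\le2\alpha u$.

Put $\delta=\hat n^{-u-\zeta}$ and $p=\hat n^{-z}$, with ζ small. Let the $\varsigma_k$ be independent, equal to $\pm1$ with probability $p/2$ each and to 0 otherwise. By (6.14), $pm^N\to\infty$. So $\|r-r_0\|_2^2\ge cp\delta^2$ with prior probability tending to 1.

Fix a cell, let $v$ be its bump, and put $L_\pm=d\mu_{\pm v}/d\mu$ and $\bar L=(L_++L_-)/2$. We use $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$ and split according to whether $\bar L\le2$. This gives

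$$H^2\Big(\mu,(1-p)\mu+\frac p2(\mu_v+\mu_{-v})\Big)\le6p^2H^2\Big(\mu,\frac{\mu_v+\mu_{-v}}2\Big)+p\sum_\pm\int_{L_\pm>2}\min(pL_\pm,1)\,d\mu_{\pm v}.$$

Condition (6.5) follows from the third constraint. By (6.15), the bound (6.7) applies for $2\le x\le\max(2,1/p)$. Integrating it and using $\lambda<1$, the right side is at most

$$\hat n^{o(1)}\big(p^{1+\lambda}\ell\delta^{2\bar s}+p^2\ell^2\delta^4\big)+C\hat n^{-2}.$$

By Lemma 6.1, the cells are independent given $\mathcal F$ up to negligible total variation, and $H^2$ is subadditive over products. The squared Hellinger distance between the null law and the mixture is therefore at most

$$\hat n^{o(1)}\Big(\hat np^{1+\lambda}\delta^{2\bar s}+(\hat np\delta^{2+\nu})^2\Big)+o(1).$$

This tends to 0 by the first two constraints. Hence $\mathcal R_n^2(c\hat n^{-u-z/2-\zeta})\to1$, which completes the proof. □

### 6.4. Proofs of Theorem 4.3 and Corollary 4.4

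Fix $V$ and write $\gamma_V=(\gamma(j))_{j\in V}$, so that $c^V=\Gamma_V^{-1}\gamma_V$. For $x\in\mathbb R^V$ put

$$P(x)=\sum_j\Psi(y_j/x_j),\qquad\mathcal Q(x)=x^T\Gamma_V^{-1}x,\qquad\mathcal Q_0(x)=\mathcal Q(x)+\frac{\langle c^V,x\rangle^2}{\kappa_V}.$$

Then $I(y)=\inf(\mathcal Q/2+P)$ and $I_0(y)=\inf(\mathcal Q_0/2+P)$, both over the orthant of $y$. By the Cauchy–Schwarz inequality, $\mathcal Q_0\le\mathcal Q/\kappa_V$, with equality at $\gamma_V$. Rescaling $x$ by $\kappa_V^{1/(\tau+2)}$ gives

$$I_0(y)\le\inf\big(\mathcal Q/(2\kappa_V)+P\big)=\kappa_V^{-\tau/(\tau+2)}I(y).\tag{6.16}$$

As $\kappa_V\ge\kappa=1/Q_{00}>0$, the lower bound on $\kappa_*$ follows.

If all $c_j^V\gamma(j)>0$, take

$$y_j=\gamma(j)\Big(\frac{c_j^V\gamma(j)}{\tau\kappa_V}\Big)^{1/\tau},$$

or $y=\gamma_V$ when $\tau=\infty$. Then $x=\gamma_V$ satisfies the first-order optimality conditions for $\mathcal Q/(2\kappa_V)+P$. The forms $\mathcal Q_0$ and $\mathcal Q/\kappa_V$ have the same value and gradient there. By convexity this point also minimizes $\mathcal Q_0/2+P$, so (6.16) is an equality. This proves the upper bound.

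Statement (1) is the case $V=\{j\}$, and it is trivial if $\gamma(j)=0$. In (2), let $V$ be the support of the coefficients, so that $\kappa_V=\kappa$. Positivity of the spectral density forces the coefficients to sum to less than 1. The Neumann series for the covariance then gives $\gamma>0$ on $V$, so the two bounds coincide. This proves Theorem 4.3.

For the corollary, keep only $z\ge0$ and the second constraint in (2.1). The unique minimizer is then $(1/(2+\nu),0)$, with value $2\beta/(4\beta+N)<\beta/N$. It satisfies the other two constraints exactly when $2s\ge2+\nu$, which is the stated condition. For $a=2$ we have $2s=1+q<2q$, and substitution in (2.2) gives the three formulas. □
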